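# Pushdown Objectives Are Not Learnable in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence in the limit is the weakest guarantee commonly asked of reinforcement learning (RL). On finite Markov decision processes (MDPs) it is attainable for discounted reward, average reward, and all ω-regular objectives. We show that it is lost once the objective or the environment has a stack. We construct a fixed recursive MDP with one unknown probability $p$, in which the task is to reach a goal and never fail. Its optimal value is $1$ for rational $p$ and $0$ for irrational $p$. It follows that no learner converges on all recursive MDPs, whatever its computing power. The same holds for undiscounted total reward, for average reward, and for a deterministic pushdown objective over a two-state MDP. In contrast, a pessimistic learner converges for our task on every single-exit and every one-counter model. Both results come from following the exit values of the stack.

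## 1 Introduction

An RL algorithm *converges in the limit* if, in every environment of its class, the value of its strategy tends to the optimum as samples accumulate. Q-learning does so for discounted reward [17]. Temporal objectives are harder. They admit no uniform sample bounds in general [1, 18], although a known lower bound on the transition probabilities restores such bounds [16]. Whether they can at least be learned in the limit was open until Le et al. [11] gave a convergent learner for all ω-regular and average-reward objectives.

Many tasks lie one step higher in the Chomsky hierarchy, because they involve nested subtasks or unbounded resources. Hahn et al. [9] developed RL for recursive MDPs (RMDPs) [7], and Varricchione et al. [15] introduced pushdown reward machines. The guarantees of [9] need discounting or *properness*, which requires every strategy to terminate in finite expected time. This excludes any requirement that must hold forever. To our knowledge, the basic question has remained open:

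> Does convergence in the limit extend from finite-state to pushdown objectives?

Undecidability does not answer it. Reachability values of RMDPs cannot be approximated by any algorithm [7], yet reachability is learnable in the limit (Theorem 3). We show that the answer is no, for a statistical reason.

**Exit Values.** Our starting point is the abstraction of Hahn et al. [9], which has a precursor for bounded hierarchies in [12]. A stack matters only through the vector of values that it assigns to the exits of the current call, and each stack symbol acts on this vector by a nonexpansive map. Errors in exit values are therefore never amplified. An error in a transition probability, however, enters once for every symbol. With several exits, we find stacks whose exit values test an exact equation in the unknown probability. With one exit, we show that a small risk always survives perturbation.

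**Example 1 (The Auditor).** An agent holds a reserve of tokens and fails if it runs out. A token buys one attempt to write a document on the stack, where each keystroke is as likely to erase as to write. A finished document earns new tokens if an auditor accepts it. Rejection is fatal. The auditor has finite memory and a coin of unknown bias $p$, and the documents claim that $p$ equals some fraction. If the claim is true, longer documents make the rejection probabilities summable. If $p$ is irrational, each fraction stops being useful long before the agent can afford a document for the next one. The venture is thus worth starting exactly when $p$ is rational.

**Earlier Techniques.** Running a probabilistic automaton on a word that the controller has pushed is due to Etessami and Yannakakis [7]. Comparing $2xz$ with $x^2+z^2$ in a race between rare events is Freivalds' equality test [8], developed by Condon and Lipton [3]. Cover [4] studied tests for the rationality of a mean, and the Baire-category obstruction to consistent testing is standard [6]. Our counter martingale is of the kind used in [2]. The new ingredients are an auditor that separates exact equality from every approximation, and a reserve that turns safety into an obligation to pass infinitely many audits at a limited pace.

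**Overview.** Section 2 fixes the model. Section 3 gives the impossibility result, and Section 4 gives the convergent learner. Proofs are in the appendices.

## 2 Recursive MDPs and Learning in the Limit

We use the pushdown form of RMDPs, which is equivalent to the form with components and boxes [7]. An RMDP consists of:

- finite sets $Q$ of control states and $\Gamma$ of stack symbols, and an initial configuration in $Q\times\Gamma^*$;
- a finite nonempty set of actions for each *head* $(q,X)\in Q\times\Gamma$;
- a finitely supported distribution $\delta(q,X,a)$ on $Q\times\Gamma^*$ for each head and action.

Action $a$ takes $(q,X\gamma)$ to $(q',\alpha\gamma)$ with probability $\delta(q,X,a)(q',\alpha)$. The call $X$ *returns* when the stack first becomes $\gamma$, and the control state at that moment is its *exit*. Configurations with an empty stack are absorbing. The RMDP is *single-exit* if $|Q|=1$. It is *one-counter* if it has one stack symbol besides a permanent bottom marker.

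Some heads are marked *goal* and some *bad*. A run is *safe* if it never meets a bad head, and *winning* if it is safe and meets a goal head. Strategies may be randomized and history dependent. We write $\mathrm{Val}_\delta(\sigma)$ for the probability of winning under $\sigma$, and $\mathrm{Val}^*_\delta$ for its supremum.

**Learners.** A learner knows everything except $\delta$. It may sample from any $\delta(q,X,a)$, adaptively, and so can also simulate episodes with resets. After $n$ samples it outputs a strategy $\sigma_n$. It *converges* on the RMDP if $\mathrm{Val}_\delta(\sigma_n)\to\mathrm{Val}^*_\delta$ in probability. We impose no computational restriction.

**Risk.** The *risk* $\rho(q,\gamma)$ is the infimum, over strategies, of the probability of meeting a bad head from $(q,\gamma)$. The exit-value abstraction reads
$$\rho(\cdot,X\gamma)=F_X\big(\rho(\cdot,\gamma)\big),$$
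where, for $v\in[0,1]^Q$ and runs started at $(q,X)$,
$$F_X(v)(q)=\inf_\sigma\Big\{\Pr\nolimits_\sigma[\text{bad before return}]+\sum_{r\in Q}v(r)\Pr\nolimits_\sigma[\text{safe return through }r]\Big\}.\tag{1}$$

## 3 Impossibility of Convergence for Multi-Exit RMDPs

**Certificates.** A *numeral* is a binary string $u_1\dots u_n$ containing a $1$. Its value is $\sum_i u_i2^{-i}\in(0,1)$. A *claim* is a pair of numerals, with values $x$ and $y$, and asserts that $x=yp$. A *block* is a nonempty list of claims, and a *certificate* is a list of blocks. With separators, certificates form a regular language over a fixed alphabet $\Sigma$.

For a claim with $D$ digits in total, put $z=yp$ and
$$g=2^{-210D}\,xz,\qquad b=2^{-210D}\,\frac{x^2+z^2}{2}.$$
Then $0<g\le b\le1$, and $g=b$ exactly when the claim is true.

A finite-state reader can generate an event of probability $g$ or $b$ in one pass. To draw a bit of mean $x$, it tosses a fair coin at each digit and takes the digit at the first head, or $0$ if there is none. A bit of mean $z$ also uses one toss of the $p$-coin. Two such samplers can run side by side, and a fair coin selects between $x^2$ and $z^2$. The factor $2^{-210D}$ comes from requiring 210 further heads at each digit.

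**The Auditor.** For each block, the auditor uses a fair coin to choose one of two tests. It also marks each claim independently with probability $1/2$.

- The first test votes *accept* if exactly five claims are marked and the $g$-event of every claim occurs.
- The second test votes *reject* if exactly one claim is marked and the $b$-event of every unmarked claim occurs.

Otherwise the block casts no vote. The auditor reads the whole word and follows the first vote. It rejects if there is no vote or the word is malformed.

A block $\beta$ of $m$ claims votes accept and reject with respective probabilities
$$s=2^{-m-1}\binom m5\prod_{i=1}^m g_i,\qquad f=2^{-m-1}\Big(\sum_{i=1}^m\frac1{b_i}\Big)\prod_{i=1}^m b_i.\tag{2}$$
When the certificate lies on the stack, the auditor's states are the exits. Give rejection value $1$ and acceptance value $0$. Between blocks, only the exit "no vote yet" has a nontrivial value. This value is the rejection probability $\varphi$ of the remaining certificate, and it satisfies
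$$\varphi(\text{empty})=1,\qquad \varphi(\beta w)=f+(1-f-s)\,\varphi(w).\tag{3}$$

Repeating a block drives $\varphi$ to $f/(f+s)$. The binomial coefficient in (2) rewards long blocks polynomially. A repeated false claim is penalized exponentially, through $\prod_i b_i/g_i$. The sum $\sum_i1/b_i$ penalizes claims that use many digits to be almost true.

**Lemma 1 (Audits).** *Let $p\in(0,1)$.*

*(a) If $p$ is rational, there is an integer $C\ge2$ such that, for every $m\ge5$, some certificate $w_m$ has $|w_m|<C^m$ and $\varphi(w_m)\le Cm^{-4}$.*

*(b) If $p$ is irrational, then for infinitely many $N$, with $M=2^{42N}$, every word of length at most $2^{M-1}$ is rejected with probability at least $2^{-20N-27}$.*

**The Reserve.** The RMDP $\mathcal D_p$ has the stack symbols of $\Sigma$, a token $\mathsf t$, a credit $\mathsf c$, a marker $\#$, and a bottom symbol $\bot$. It starts in mode *prepare* with stack $\bot$.

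| Mode | Top symbol | Effect |
|---|---|---|
| prepare | any | The agent either pushes $\mathsf t$, or passes through the goal to *idle*. |
| idle | $\mathsf t$ | Replace it by $\#$ and go to *draft*. |
| idle | $\mathsf c$ | Replace it by $\mathsf{tttt}$. |
| idle | $\#$ or in $\Sigma$ | Pop it. |
| idle | $\bot$ | Go to the bad sink. |
| draft | any | The agent either goes to *audit*, or names a symbol in $\Sigma\cup\{\mathsf c\}$. In the second case a fair coin decides between pushing that symbol and popping. Popping $\#$ leads to *idle*. |
| audit | any | The auditor pops and reads the longest $\Sigma$-word on top. Acceptance leads to *idle*, and rejection to the bad sink. |

We let each step toss at most one coin. All positive transition probabilities then lie in $\{1,\frac12,p,1-p\}$, and the support does not depend on $p$.

**Theorem 1 (Dirichlet Value).** *For $p\in(0,1)$, the optimal value of $\mathcal D_p$ is $1$ if $p$ is rational and $0$ if $p$ is irrational.*

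Let $\mathcal D_p^+$ give the agent one initial choice. It may enter $\mathcal D_p$, or it may *decline*. Declining passes through the goal and ends in a safe sink or the bad sink, each with probability $1/2$.

**Theorem 2 (No Convergent Learner).** *No learner converges on $\mathcal D^+_p$ for all $p\in[\frac14,\frac34]$, even if it knows everything except $p$. More precisely, suppose a learner converges for all rational $p$ in this interval. Then, for a comeager set of $p$, the optimal value is $1/2$ and*
$$\liminf_{n\to\infty}\ \mathbb E\big[\mathrm{Val}(\sigma_n)\big]=0.$$

The failure set is large in the sense of category, but it can have measure zero: Cover's test [4] is eventually correct on all rationals and almost all irrationals. What fails is the guarantee for *every* environment, which is the one proved in [11, 17].

**Corollary 1 (Other Objectives).** *Theorem 2 also holds for:*

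- *undiscounted total reward, with at most two nonzero rewards per run;*
- *long-run average reward, with rewards in $\{0,1\}$ and averages that converge on every run;*
- *Büchi objectives and co-Büchi objectives.*

*In each case the environment may be taken to be a two-state MDP, with the objective given by a fixed, known deterministic pushdown machine.*

The construction also rules out sample bounds for safety alone, under side information that suffices in the ω-regular case.

**Corollary 2 (No Uniform Rate for Safety).** *There is a one-parameter family of RMDPs with a pure safety objective, known support, and all positive probabilities at least $1/4$, on which every learner has worst-case expected loss at least $1/6$ at every sample size.*

## 4 Convergence for Single-Exit and One-Counter RMDPs

The construction needs both several exits and several stack symbols. When either is missing, pessimism succeeds.

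**Algorithm 1 (Pessimistic Learner).** At stage $n$:

1. Collect $n$ samples for each head and action, and form the empirical model $\hat\delta_n$.
2. Let $\mathcal C_n$ contain the models that have the same support as $\hat\delta_n$ and differ from it by at most $n^{-1/3}$ in each entry.
3. Output a strategy that maximizes $\inf_{\delta'\in\mathcal C_n}\mathrm{Val}_{\delta'}(\sigma)$ up to $1/n$.

A statement holds *near $\delta$* if it holds for all models that have the support of $\delta$ and lie within some positive distance of it. A configuration is *$\varepsilon$-secure* if one strategy is safe from it with probability at least $1-\varepsilon$ near $\delta$. In $\mathcal D_p$ with rational $p$, an idle configuration with a large reserve has small risk, but it is not $\varepsilon$-secure for any $\varepsilon<1$. The next lemma excludes this behavior.

**Lemma 2 (Secure Configurations).** *In a single-exit or one-counter RMDP, for every strategy and every $\varepsilon>0$, almost every safe run is in an $\varepsilon$-secure configuration infinitely often.*

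**Theorem 3 (Convergence).** *For the objective of Section 2, Algorithm 1 converges almost surely on every RMDP that is single-exit, is one-counter, or has no bad heads. It needs neither properness nor a bound on the transition probabilities.*

Any stack alphabet can be coded in two symbols by adding control states. For this objective, Theorems 2 and 3 therefore give an exact boundary. Besides the bottom marker, one stack symbol permits convergence and two do not.

## 5 Conclusion

Convergence in the limit does not extend from ω-regular to pushdown objectives. It already fails for one reachability condition combined with one safety condition, because exit values can detect whether a transition probability is rational. With one exit or one counter, convergence is restored for this task.

Our positive result is statistical and makes no claim about computation. We leave open whether it extends to Büchi and average-reward objectives, and whether safety alone admits a convergent learner on multi-exit RMDPs.

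## A Proof of Lemma 1

**Part (a).** Write $p=i/j$ with $0<i<j<2^N$. The claim with $x=i2^{-N}$ and $y=j2^{-N}$ is true, so $b=g$. Let $\beta$ consist of $m$ copies of it. By (2),
$$s\ge\tfrac12(g/2)^m,\qquad \frac fs=\frac{m}{g\binom m5}=O(m^{-4}).$$
Let $w_m$ consist of $\lceil m/s\rceil$ copies of $\beta$. Iterating (3) gives
$$\varphi(w_m)\le \frac f{f+s}+(1-f-s)^{m/s}\le \frac fs+e^{-m}.$$
The length of $w_m$ is $2^{O(m)}$. The constants depend only on $p$, so a large $C$ gives both bounds.

**Part (b).** Let $j_k$ be the denominators of the convergents of $p$. The best-approximation property [10] states that, for $k\ge1$, all integers $i$, and $1\le j<j_{k+1}$,
$$|i-jp|>\frac1{2j_{k+1}}.$$
Choose $N$ with $2^N<j_{k+1}\le2^{N+1}$. This gives infinitely many $N$ such that $|i-jp|\ge2^{-N-2}$ whenever $1\le j\le 2^N$. Fix one, and put $\eta=2^{-4N-5}$.

Call a claim *short* if it has at most $N$ digits. Its values $x,y$ are then positive multiples of $2^{-N}$, so $|x-z|\ge2^{-2N-2}$ and
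$$\frac bg=1+\frac{(x-z)^2}{2xz}\ge1+\eta.$$
A block of $m$ claims falls into at least one of three cases.

1. *All claims are short.* Since $\sum_i1/b_i\ge1$ and $(1+\eta)^m\ge\binom m5\eta^5$, equation (2) gives $f\ge\eta^5s$.
2. *Some claim is not short, and $m\le M$.* For that claim, $1/b_i\ge2^{210N}=M^5\ge\binom m5$. Hence $f\ge s$.
3. *$m>M$.* Then $s\le\prod_ig_i\le2^{-M}$.

So every block satisfies $s\le\eta^{-5}f+2^{-M}$.

Malformed words are always rejected. Take a certificate of length at most $2^{M-1}$, and let $a_k$ be the probability that no vote precedes its $k$th block. Then
$$1-\varphi=\sum_ka_ks_k\le\eta^{-5}\sum_ka_kf_k+\tfrac12\le\eta^{-5}\varphi+\tfrac12.$$
Therefore $\varphi\ge\eta^5/4=2^{-20N-27}$. ∎

## B Proof of Theorem 1

In mode *idle*, the *worth* of the stack is its number of tokens plus four times its number of credits. An *attempt* begins when a token becomes $\#$. Its *height* counts the symbols from that marker upward. The height starts at $1$ and follows a simple symmetric random walk until it reaches $0$ or the agent requests an audit. A *round* consists of successive attempts up to and including the next audit.

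**Rational $p$.** Fix $\varepsilon>0$, and take $C$ from Lemma 1(a). Choose $n_0\ge125$ with $\sum_{n\ge n_0}Cn^{-4/3}\le\varepsilon$, and number the rounds from $n_0$.

In round $n$, put $m=\lceil n^{1/3}\rceil$ and $\ell_n=C^m$. The agent aims for a draft of $\ell_n$ credits topped by $w_m$, oriented so that the auditor reads $w_m$ forwards. It always names the next missing symbol and requests an audit when the draft is complete. The probability that any audit rejects is at most $\varepsilon$.

Suppose for the moment that tokens are unlimited and that rejections are ignored. The target height is at most $2\ell_n$, so each attempt succeeds with probability at least $1/(2\ell_n)$. The numbers $G_n$ of attempts are independent geometric variables with
$$\mathbb E G_n\le2\ell_n,\qquad \operatorname{Var}G_n\le4\ell_n^2.$$

Let $S_n=\sum_{i=n_0}^n\ell_i$. For large $n$, the parameter $m-1$ was used in at least $(m-1)^2$ earlier rounds. Hence
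$$\ell_n/S_n\le C/(m-1)^2=O(n^{-2/3}),$$
and $\sum_n\operatorname{Var}G_n/S_n^2<\infty$. Kolmogorov's strong law for independent variables [14] gives $\sum_{i=n_0}^n(G_i-\mathbb EG_i)=o(S_n)$ almost surely.

The net change of worth just before the audit of round $n$ is therefore
$$4(S_n-\ell_n)-\sum_{i=n_0}^nG_i\ \ge\ (2-o(1))S_n.$$
Its infimum over $n$ is almost surely finite. So some finite initial reserve suffices forever with probability at least $1-\varepsilon$. The agent pushes that reserve, passes through the goal, and wins with probability at least $1-2\varepsilon$.

**Irrational $p$.** Fix any strategy, and number the rounds from $1$. Every attempt ends almost surely, by recurrence of the walk, and costs one token. Worth increases only after an accepted audit. Hence almost every winning run passes infinitely many audits.

Let $Z_{n-1}$ be the worth at the start of round $n$, and let $h_n$ be the height at its audit. The round has at most $Z_{n-1}$ attempts. By the maximal inequality for nonnegative martingales, each reaches height $n^2Z_{n-1}$ with conditional probability at most $1/(n^2Z_{n-1})$. Thus the probability that audit $n$ occurs with $h_n>n^2Z_{n-1}$ is at most $n^{-2}$.

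By Borel–Cantelli, almost every winning run satisfies, for all large $n$,
$$h_n\le n^2Z_{n-1},\qquad Z_n\le Z_{n-1}+4h_n\le5n^2Z_{n-1}.$$
On such a run $\log h_n=O(n\log n)$. Up to a null set, the winning runs are therefore covered by the countably many events
$$W_k=\{\text{infinitely many audits occur, all accept, and }h_n\le2^{n^2-1}\text{ for all }n\ge k\}.$$

Fix $k$, and take $N$ from Lemma 1(b) with $2^{21N-1}\ge k$. On $W_k$, each round with $2^{21N-1}<n\le2^{21N}$ submits a word of length at most $2^{M-1}$. The auditor's coins are fresh, and the agent has no choices during an audit. Conditioning on these audits in turn gives
$$\Pr[W_k]\le\big(1-2^{-20N-27}\big)^{2^{21N-1}}\le\exp\big(-2^{N-28}\big).$$
Since $N$ can be arbitrarily large, $\Pr[W_k]=0$. The strategy wins with probability $0$. ∎

## C Proofs of Theorem 2 and Its Corollaries

**Theorem 2.** Let $a_n(p)$ be the probability that the strategy output after $n$ samples declines. There are finitely many transcripts of $n$ samples. The probability of each is a monomial in $p$ and $1-p$, times a factor independent of $p$. So $a_n$ is continuous, also for randomized learners.

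By Theorem 1, the expected loss at rational $p$ is at least $a_n(p)/2$. At irrational $p$, the optimum is $1/2$ and the learner's expected value is $a_n(p)/2$.

If the learner converges at the rationals, then $a_n\to0$ there. Each set
$$U_k=\{p\in[\tfrac14,\tfrac34]:\ a_n(p)<1/k\text{ for some }n\ge k\}$$
is then open and dense. The irrationals in $\bigcap_kU_k$ form a comeager set, which is nonempty by Baire's theorem. On this set $\liminf_na_n(p)=0$. ∎

**Corollary 1.** In $\mathcal D_p^+$ the goal is visited at most once, and always before the bad sink. Give reward $+1$ at the goal and $-1$ on entering the bad sink. The total reward of every run is then its winning indicator.

Next, call a control state *live* if it comes after the goal and is not the bad sink. A winning run is eventually always live, and any other run is eventually never live. This expresses winning as a Büchi condition, as a co-Büchi condition, and as the average of a reward of $1$ in live states.

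Finally, take the two-state MDP whose state records an independent toss of the $p$-coin at every step. A deterministic pushdown machine that reads actions and tosses can execute the rules of $\mathcal D_p^+$. It obtains fair bits by von Neumann's method of waiting for an unequal pair of tosses, and ignores the agent's actions while it waits. The extra tosses are independent of all later outcomes, so they give the agent only a source of randomization. The values of entering and declining are unchanged, and the proof of Theorem 2 applies. ∎

**Corollary 2.** In $\mathcal D_p^+$, replace the preparation phase by a fixed reserve, large enough that entering is safe with probability at least $3/4$ when $p=1/2$. Drop the goal requirement. Appendix B shows that, for irrational $p$, entering is safe with probability $0$.

Put $a=a_n(1/2)$. The expected loss at $p=1/2$ is at least $a/4$. Along irrationals tending to $1/2$, it tends to $(1-a)/2$. The larger of these two numbers is at least $1/6$. ∎

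## D Proof of Lemma 2

Two facts hold in every RMDP.

**(F1) Configurations of risk $0$ are $0$-secure.** Such a configuration is not bad. By the Bellman equation and finiteness of the action set, it has an action whose successors all have risk $0$. Always playing such actions is safe in every model with the same support.

**(F2) Under every strategy, the risk tends to $0$ along almost every safe run.** The current risk is at most the conditional probability of eventual failure. By Lévy's zero-one law, that probability tends almost surely to the indicator of failure.

### D.1 Single-exit RMDPs

By (F2), it suffices to show that every stack of sufficiently small risk is $\varepsilon$-secure. We may assume that there is a bad symbol $B$. Exit values are now scalars.

Call $X$ *clean* if $F_X(0)=\rho(X)=0$, and a *haven* if $F_X(1)=\rho(XB)=0$. Havens are clean, and bad symbols are not. By (F1), a haven has a strategy that neither fails nor returns, in every model with the same support. We may therefore replace the rules of each haven by the single loop $X\to X$. Risks are unchanged, and safe strategies translate back.

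Let $\lambda\in(0,1)$ be a lower bound on the positive transition probabilities and on the positive numbers among $F_X(0),F_X(1)$. Equation (1) gives
$$F_X(v)\ge vF_X(1)\ge\lambda v\quad\text{if $X$ is not a haven},\qquad F_X(v)\ge\lambda\quad\text{if $X$ is not clean}.\tag{4}$$

An action at a clean symbol is *careful* if, in each string it can produce, every unclean symbol has a haven above it. Let $L$ bound the lengths of these strings, and put $\kappa=\lambda^{L+1}$. By (4), an action that is not careful leads to failure with probability at least $\kappa$, whatever lies below it on the stack. In particular, every clean symbol has a careful action. Since havens never return, careful play inside a clean call never exposes an unclean symbol.

A clean symbol is *fertile* if some careful strategy has positive probability of never returning from it. If $X$ is clean and not fertile, then under every strategy, almost surely, $X$ returns or an action that is not careful is played first. Hence
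$$\rho(X\gamma)\ge\min\{\rho(\gamma),\kappa\}.\tag{5}$$

The *shield* $\mathrm{sh}(\gamma)$ is the number of fertile symbols above the topmost unclean symbol of $\gamma$. We set it to $\infty$ if there is no unclean symbol, or if a haven lies above the topmost one. For a finite shield, we propagate the exit value upward from that unclean symbol using (4) and (5). This gives
$$\rho(\gamma)\ge\kappa\,\lambda^{\mathrm{sh}(\gamma)}.\tag{6}$$

**Fertility survives perturbation.** Choose $c>0$ such that every fertile $X$ has a careful strategy that never returns with probability at least $2c$. Choose $K\ge2$ with $(1-c/2)^K\le1/2$.

Start that strategy from $XB$. Its nonreturning runs are safe, so by (F2) and (6) their shields almost surely tend to infinity. There is therefore a time bound within which, with probability greater than $c$, it reaches a stack of shield at least $K$ before returning. This event has a finite horizon, so the same holds near $\delta$.

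We define careful strategies $\sigma_X$ for the fertile symbols by mutual recursion. At a haven, $\sigma_X$ loops. Otherwise it plays the strategy above until the call returns, the shield reaches $K$, or the time bound expires. It then treats the pending symbols of the call in order. It uses $\sigma_Y$ for each fertile $Y$, and fixed careful actions for the other clean symbols.

Fix a model near $\delta$. Let $y_j$ be the maximum, over fertile $X$, of the probability that $\sigma_X$ returns with at most $j$ nested invocations of these strategies, counting itself. Once the shield reaches $K$, a return is either blocked by a haven or requires $K$ successive fertile calls to return. Thus
$$y_0=0,\qquad y_{j+1}\le1-c+c\,y_j^K.$$
By induction $y_j\le1-c/2$. A returning run has finite nesting, so each $\sigma_X$ returns with probability at most $1-c/2$.

Now treat the symbols of any stack of shield at least $J$ in the same way. Near $\delta$, an unclean symbol is exposed with probability at most $(1-c/2)^J$. Choose $J$ so that this is at most $\varepsilon$. By (6), every stack of risk below $\kappa\lambda^J$ is $\varepsilon$-secure.

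### D.2 One-counter RMDPs

If the counter of a safe run does not tend to infinity, some configuration recurs. By (F2) it almost surely has risk $0$, and (F1) applies.

Suppose instead that the counter tends to infinity. At positive counter values, the control state follows a finite MDP with bounded counter increments $\Delta$. Almost surely, the state-action pairs used infinitely often form an *end component* $E$, that is, a strongly connected set closed under its actions [5]. On a safe run, $E$ contains no bad head.

Since $E$ is communicating, its average-reward optimality equation has a solution with constant gain $\mu$ [13]:
$$\mu+\psi(q)=\max_{a:\,(q,a)\in E}\mathbb E\big[\Delta+\psi(q')\mid q,a\big].$$
Let $Y_t$ be the counter plus $\psi(q_t)$.

Suppose $\mu\le0$. Start $Y$ at any fixed time, and stop it when the counter is zero or just before a pair outside $E$ is used. The result is a supermartingale bounded below, so it converges almost surely. There are countably many starting times and finitely many end components. Hence almost every run under consideration has $\mu>0$.

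For such an $E$, play maximizing actions. Near $\delta$, the set $E$ remains closed, and $Y$ has bounded increments and drift at least $\mu/2$. By Azuma's inequality and a union bound over time, the probability of ever reaching counter zero tends to $0$ as the initial counter grows, uniformly near $\delta$. All configurations of $E$ with a sufficiently high counter are therefore $\varepsilon$-secure. ∎

## E Proof of Theorem 3

Fix $\varepsilon>0$ and a strategy of value at least $\mathrm{Val}^*_\delta-\varepsilon$. By Lemma 2, almost every winning run reaches an $\varepsilon$-secure configuration after meeting the goal. If there are no bad heads, this is trivial. For some horizon $T$, the strategy therefore reaches such a configuration by time $T$, having met the goal and no bad head, with probability at least $\mathrm{Val}^*_\delta-2\varepsilon$.

At the first such moment, switch to a strategy that witnesses security. Only finitely many configurations are reachable in $T$ steps, and the probability of a $T$-step event is continuous in the model. The combined strategy thus has value at least $\mathrm{Val}^*_\delta-4\varepsilon$ near $\delta$.

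Almost surely, the empirical support is eventually correct. By Hoeffding's inequality and Borel–Cantelli, $\delta\in\mathcal C_n$ for all large $n$. The diameter of $\mathcal C_n$ tends to $0$, so the combined strategy eventually has value at least $\mathrm{Val}^*_\delta-4\varepsilon$ throughout $\mathcal C_n$. The output $\sigma$ of stage $n$ then satisfies
$$\mathrm{Val}_\delta(\sigma)\ \ge\ \inf_{\delta'\in\mathcal C_n}\mathrm{Val}_{\delta'}(\sigma)\ \ge\ \mathrm{Val}^*_\delta-4\varepsilon-\frac1n.$$
Letting $\varepsilon$ tend to $0$ along a sequence completes the proof. ∎
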